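\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate,algorithm,algorithmic}
\newcommand{\real}{\mathbb{R}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ex}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{The Cost of Dynamic Range in Support Recovery from Linear Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $z\in\real^n$ have at most $s$ nonzero coordinates, with magnitudes in $[1,\Delta]$, where $\Delta\geq2$. Wong and Cheng find its support from $O(s\Delta^2\log n)$ Gaussian measurements by letting $O(\log n)$ linear scores vote on each coordinate. We allow any random matrix, any $r$ nonadaptive linear scores per coordinate, and any rule for combining them. For an error probability $\delta\in[e^{-s/3},1/20]$ per coordinate, we prove that the optimal number of noiseless measurements is $\Theta(\min\{n,s\tau\})$, where $(r-1)\ln\tau+\max\{\ln\tau,\tau/\Delta^2\}=L$ and $L=\ln(1/\delta)$. The hidden constants are absolute. In particular, $\Omega(\min\{n,s\Delta^2L\})$ measurements are necessary whenever $r\leq L/(2\ln(\Delta^2L))$.
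\end{abstract}

\section{Introduction}

A signal $z\in\real^n$ with $s\ll n$ nonzero coordinates is determined by far fewer than $n$ linear measurements. This is the starting point of compressed sensing. We work in the noiseless model, in which the decoder sees $b=Az$ for a known matrix $A\in\real^{m\times n}$. Here $2s$ measurements suffice, whatever the magnitudes of the nonzero coordinates are~\cite{FR}. The classical decoder for this bound treats all coordinates together and solves linear systems.

Wong and Cheng~\cite{WC} decide each coordinate separately. They draw $\Theta(\log n)$ Gaussian matrices with $\Theta(s\Delta^2)$ rows each, where the \emph{dynamic range} $\Delta$ is the ratio of the largest to the smallest nonzero magnitude in $z$. Each matrix gives coordinate $i$ a score, the inner product of its $i$-th column with its measurement vector. A majority vote over the thresholded scores finds the support with probability $1-O(1/n)$, even with some noise. The total number of measurements exceeds $2s$ by a factor of order $\Delta^2\log n$.

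To see how much of this factor is needed, we keep only the form of the method. Let $\mathcal Z$ be the set of $z\in\real^n$ with at most $s$ nonzero coordinates, all with magnitudes in $[1,\Delta]$. An \emph{$(m,r)$-scheme} consists of a matrix $A\in\real^{m\times n}$ and, for each $i\in[n]$, a matrix $U_i\in\real^{r\times m}$ and a measurable rule $\phi_i:\real^r\to\{0,1\}$. They may have any joint distribution that does not depend on $z$. The entries of $U_ib$ are the \emph{scores} of coordinate $i$, and each may involve all $m$ measurements. The scheme has \emph{error} $\delta$ if
\[
\Pr\bigl[\phi_i(U_iAz)\neq\mathbf 1\{z_i\neq0\}\bigr]\leq\delta
\quad\text{for all } z\in\mathcal Z,\ i\in[n].
\]
Wong and Cheng estimate their threshold from further measurements because they do not know the scale of $z$. On $\mathcal Z$ their analysis works with the fixed threshold $1/2$, and their method is then a scheme with $r=\Theta(\log n)$.

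\subsection{Our results}

Assume throughout that $1\leq s\leq n$, $m,r\geq1$, $\Delta\geq2$, and $0<\delta\leq1/20$. Let $L=\ln(1/\delta)$. Define the decreasing function
\[
\eps(T)=T^{-(r-1)}\min\bigl\{1/T,\ e^{-T/\Delta^2}\bigr\},
\]
and let $\tau>1$ be the solution of $\eps(\tau)=\delta$. Equivalently,
\begin{equation}
(r-1)\ln\tau+\max\{\ln\tau,\ \tau/\Delta^2\}=L. \label{eq:tau}
\end{equation}
For $\delta\geq e^{-s/3}$, we prove that the least $m$ for which an $(m,r)$-scheme with error $\delta$ exists is
\[
\Theta(\min\{n,\ s\tau\})
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The constants do not depend on $n$, $s$, $r$, $\Delta$, or $\delta$. The lower bound uses only nonnegative signals. It assumes nothing about the norms, precision, or sparsity of the matrices, or about the complexity of the rules.

The formula has a threshold at $r^*=L/\ln(\Delta^2L)$. By~\eqref{eq:tau}, we have $\tau\leq\min\{\Delta^2L,e^{L/r}\}$ and $\tau/\Delta^2\geq L-r\ln\tau$. Hence,
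\begin{equation}
(1-r/r^*)\,\Delta^2L\ \leq\ \tau\ \leq\ (\Delta^2L)^{\min\{1,\,r^*/r\}}. \label{eq:threshold}
\end{equation}
So up to $0.99r^*$ scores, no design improves by more than a constant factor on the better of two obvious choices: the identity matrix, and a Gaussian matrix with a single score. Beyond $r^*$ scores, the overhead $\Delta^2L$ falls polynomially, and it is constant at $r\geq L$.

We also treat majority votes over any odd number of independent, identically distributed matrices, with one score per matrix as in~\cite{WC}. For $\delta\geq e^{-s/3}$, they need $\Omega(\min\{n,sL\})$ measurements in total, whatever the distribution of the matrices is (Theorem~\ref{thm:vote}).

The lower bound hides $z_i$ by perturbing the other nonzero coordinates so that all $r$ scores are reproduced exactly. The difficulty is that the perturbation must live on a random support and be small in both $\ell_2$ and $\ell_\infty$, while the columns are arbitrary. Our main tool, Lemma~\ref{lem:det}, is a determinant inequality that shows such a perturbation exists often enough.

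\subsection{Related works}

The dependence of correlation decoding on the dynamic range was analyzed for Gaussian matrices by Fletcher, Rangan, and Goyal~\cite{FRG}. Recent high-probability guarantees for one score per coordinate appear in~\cite{IJKM,V}. Hashing, as in CountSketch~\cite{CCF}, has no such dependence on exactly sparse signals. Resolving a few colliding coordinates inside each bucket is also a known device (e.g.~\cite{GHIKPS}). Our upper bound combines these known ideas, and our main contribution is the lower bound.

There are strong lower bounds for arbitrary matrices and decoders when the signal may have a dense tail~\cite{DIPW,PW,MP,GNPRS}. They cannot give more than $O(s)$ on $\mathcal Z$, where unrestricted decoding needs only $2s$ measurements. The closest bound for exactly sparse signals is due to Garg, Kleinberg, and Peng~\cite{GKP}. They show that one linear score per coordinate, possibly thresholded, needs $\Omega(s^2\log(n/s)/\log s)$ measurements when $n$ is large compared with $s^3$. Their matrix must work for all signals simultaneously, so the bound does not apply to randomized methods such as~\cite{WC}. Bounds for membership queries in sparse sets~\cite{BMRV,PC} count the stored bits that are read, whereas a score is a real number that depends on the whole sketch. We know of no earlier proof that $s\Delta^2\log(1/\delta)$ is the necessary order for all random matrices and all rules, even for $r=1$.

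The choice of a coordinate with small leverage in Lemma~\ref{lem:lev} follows~\cite{CDD,GNPRS}. Weighting a random subset by a determinant is the idea of volume sampling~\cite{NST}. Our induction, which removes one random variable at a time, resembles Gurvits' argument for permanents~\cite{Gur}.

\subsection{Notations}

Let $[n]=\{1,\ldots,n\}$ and $\supp(z)=\{i:z_i\neq0\}$. We write $a_j$ for the $j$-th column of $A$ and $\norm{\cdot}$ for the Euclidean norm. A \emph{$q$-random subset} contains each element independently with probability $q\in(0,1]$. The error of a test between two distributions is computed with equal priors.

\section{Algorithms and Analysis}

We give the scheme first and the lower bounds afterwards. All lemmas are proved in the appendix.

The scheme has parameters $K$, $k$, and $d\in\{r-1,r\}$. Throw each $j\in[n]$ into one of $K$ buckets, uniformly and independently, and give it an independent standard Gaussian vector $g_j\in\real^d$. For each bucket, measure the sum of $z_jg_j$ over its members. If $d=r-1$, also measure $Gz$, where $G\in\real^{k\times n}$ has independent $\mathcal N(0,1/k)$ entries and columns $G_j$. Algorithm~\ref{alg} uses $r$ scores.

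\begin{algorithm}
\caption{Deciding whether $i\in\supp(z)$}
\label{alg}
\begin{algorithmic}[1]
\STATE $\xi\gets$ the $d$ measurements of the bucket of $i$
\IF{$\xi\in\mathrm{span}\{g_j:j\in B\}$ for some subset $B$ of this bucket with $|B|<d$}
\STATE take a smallest such $B$ and \textbf{return} $\mathbf 1\{i\in B\}$
\ELSIF{$d=r$}
\STATE \textbf{return} $1$
\ELSE
\STATE \textbf{return} $\mathbf 1\bigl\{|\ip{G_i}{Gz}|\geq\norm{G_i}^2/2\bigr\}$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:alg}
Fix $z\in\mathcal Z$ and $i\in[n]$. Let $B_0$ be the part of $\supp(z)$ in the bucket of $i$, and let $N=|B_0\setminus\{i\}|$.
\begin{enumerate}[{\em (i)}]
\item Almost surely, the condition in line~2 holds if and only if $|B_0|<d$, and in that case line~3 takes $B=B_0$.
\item $\Pr[N\geq l]\leq(es/(lK))^l$ for all integers $l\geq1$.
\item The test in line~7 is wrong with probability at most $e^{-k/(9s\Delta^2)}$, independently of the buckets.
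\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:upper}
For $\Delta\geq2$ and $0<\delta\leq1/20$, there is an $(m,r)$-scheme with error $\delta$ and $m\leq\min\{n,30s\tau\}$.
\end{theorem}
\begin{proof}
The identity matrix gives $m=n$. If $r>s$, use only $s+1$ scores, with $K=1$ and $d=s+1$. This has error zero by Lemma~\ref{lem:alg}(i). So assume $r\leq s$ and set $K=\lceil9s\tau/r\rceil$. The buckets take at most $10s\tau$ measurements.

If $\ln\tau\geq\tau/\Delta^2$, set $d=r$. An error requires $z_i=0$ and $N\geq r$, which has probability at most $\tau^{-r}=\delta$.

Otherwise, set $d=r-1$ and $k=\lceil18s\tau\rceil$. Only line~7 can err, and reaching it requires $N\geq r-2$. This has probability at most $\tau^{2-r}$. Indeed, the claim is trivial for $r\leq2$, and for $r\geq3$ it follows from Lemma~\ref{lem:alg}(ii) because $r-2\geq r/3$. By Lemma~\ref{lem:alg}(iii), the error is at most $\tau^{2-r}e^{-2\tau/\Delta^2}\leq\tau^{1-r}e^{-\tau/\Delta^2}=\delta$.
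\end{proof}

We turn to the lower bound. Lemma~\ref{lem:lev} says that among many more than $m$ columns, a typical one is a short combination of the others.

\begin{lemma}
\label{lem:lev}
For any $a_1,\ldots,a_t\in\real^m$, there are $\ell_1,\ldots,\ell_t\in[0,1]$ with sum at most $m$ such that the following holds. If $\ell_i<1$, then $a_i=\sum_{j\neq i}\eta_ja_j$ for some $\eta$ with $\norm{\eta}^2=\ell_i/(1-\ell_i)$.
\end{lemma}

The other nonzero coordinates will be drawn from the density $f(x)=\frac4\Delta\sin^2(2\pi x/\Delta)$ on $[\Delta/2,\Delta]$. This interval lies in $[1,\Delta]$. Small shifts of such coordinates are hard to detect.

\begin{lemma}
\label{lem:shift}
Let $y$ have independent coordinates with density $f$, and let $\eta$ be a fixed vector. Every test between $y$ and $y+\eta$ has error
\begin{enumerate}[{\em (i)}]
\item at least $\frac12-\pi\norm{\eta}/\Delta$, and
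\item at least $\frac14e^{-\norm{h}^2}$ if $\eta=\Delta h/8$ and $\norm{h}_\infty\leq1$.
\end{enumerate}
\end{lemma}

The combination in Lemma~\ref{lem:lev} uses too many columns for a sparse signal. However, we only have to reproduce $r$ scores. Given finitely many vectors $(w_j)_{j\in J}$, a vector $v$, and $S\subseteq J$, define
\[
\Phi(S)=\min\Bigl\{\norm{h}^2:\ h\in[-1,1]^S,\ \sum_{j\in S}h_jw_j=v\Bigr\},
\]
with $\Phi(S)=\infty$ if there is no such $h$. The dual of this problem involves the Huber function $H$ below. For $q\in(0,1]$ and $\theta=q/1000$, we compare it with a flatter convex function $\psi$:
\[
H(y)=\max_{|h|\leq1}\Bigl(hy-\frac{h^2}2\Bigr),\quad
\psi(y)=\max_{|h|\leq\frac14}\Bigl(hy-\frac{h^2}{2\theta}\Bigr).
\]
Lemma~\ref{lem:one} lets us replace a penalty $H$ that is present with probability $q$ by a penalty $\psi$ that is always present.

\begin{lemma}
\label{lem:one}
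If $Y$ has a log-concave density on $\real$, then
\[
1-q+q\bigl(\ex[e^{-H(Y)}]\bigr)^{-2}\ \geq\ \bigl(\ex[e^{-\psi(Y)}]\bigr)^{-2}.
\]
\end{lemma}

Applying it once for each vector gives our main inequality.

\begin{lemma}
\label{lem:det}
Let $w_j\in\real^d$ for $j\in J$ satisfy $\sum_jw_jw_j^\top=I$. Let $v=\sum_jc_jw_j$ with $\norm{c}_\infty\leq1/8$. Let $S$ be a $q$-random subset of $J$, $\Sigma_S=\sum_{j\in S}w_jw_j^\top$, and $\Lambda=4000/q$. Then
\[
\ex\bigl[\det(\Sigma_S)\,e^{-\Phi(S)}\bigr]\ \geq\ \Lambda^{-d}\,e^{-\Lambda\norm{c}^2/2}.
\]
\end{lemma}

The two factors on the right correspond to the buckets and to the Gaussian matrix in Algorithm~\ref{alg}. Simply bounding the determinant by~$1$ would lose one score against Theorem~\ref{thm:upper}. Lemma~\ref{lem:main} recovers it by showing that either $r$ vectors already represent $v$, or the determinant is usually small.

\begin{lemma}
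\label{lem:main}
Let $w_j\in\real^r$ for $j\in J$ be arbitrary, and let $v=\sum_jc_jw_j$ with $\norm{c}\leq1/(4\Delta)$. If $S$ is a $q$-random subset of $J$, then $\ex[e^{-\Phi(S)}]\geq\eps(C_1/q)$, where $C_1=1.2\cdot10^6$.
\end{lemma}

\begin{theorem}
\label{thm:lower}
Assume that $\Delta\geq2$ and $e^{-s/3}\leq\delta\leq1/20$. Every $(m,r)$-scheme with error $\delta$ has $m\geq c_0\min\{n,s\tau\}$ for an absolute constant $c_0>0$. This holds even if the error bound is required only for the nonnegative signals in $\mathcal Z$.
\end{theorem}
\begin{proof}
Let $t=2050m$. If $t>n$, we are done. Otherwise, let $q=\min\{1,s/(4t)\}$ and draw $(i,z)$ independently of the scheme as follows. Pick $i$ uniformly from $[t]$, and let $S$ be a $q$-random subset of $J=[t]\setminus\{i\}$. Draw $z_j=y_j$ independently from $f$ for $j\in S$. Let $z_i$ be uniform on $\{0,1\}$, and set all other coordinates to zero. We have $z\in\mathcal Z$ unless $|S|\geq s$, which has probability at most $(eqt/s)^s\leq e^{-s/3}\leq\delta$. So the scheme is wrong about $z_i$ with probability at most $2\delta$.

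Now fix an outcome of the scheme and apply Lemma~\ref{lem:lev} to the first $t$ columns of $A$. At least half of the indices $i\in[t]$ have $\ell_i\leq1/1025$. Fix such an $i$, so that $a_i=\sum_{j\in J}\eta_ja_j$ with $\norm{\eta}\leq1/32$. Put
\[
w_j=U_ia_j,\qquad v=\tfrac8\Delta U_ia_i,\qquad c=\tfrac8\Delta\eta.
\]
Then $v=\sum_jc_jw_j$ and $\norm{c}\leq1/(4\Delta)$.

Condition on a set $S$ with $\Phi(S)<\infty$, and let $h$ attain the minimum. The scores of $i$ are
\[
\sum_{j\in S}y_jw_j\ \text{ if }z_i=0,\qquad
\sum_{j\in S}\bigl(y_j+\tfrac\Delta8h_j\bigr)w_j\ \text{ if }z_i=1.
\]
Thus $\phi_i$ gives a test between $y$ and $y+\Delta h/8$. By Lemma~\ref{lem:shift}(ii), it errs with probability at least $\frac14e^{-\Phi(S)}$. This bound is trivial when $\Phi(S)=\infty$.

If $q=1$, then $\Phi(S)\leq\norm{c}^2\leq1/64$. Averaging gives $2\delta\geq\frac18e^{-1/64}$, which contradicts $\delta\leq1/20$. Therefore $1/q=8200m/s$. Averaging and using Lemma~\ref{lem:main}, we get $16\delta\geq\eps(T)$ for $T=C_1/q$.

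Let $\mu=\min\{1/T,e^{-T/\Delta^2}\}\leq1/2$. When $T$ is multiplied by $16$, this minimum becomes at most $\max\{\mu/16,\mu^{16}\}=\mu/16$. So $\eps(16T)\leq\delta$, and $\tau\leq16T=131200\,C_1m/s$.
\end{proof}

With $r\geq L$, Theorem~\ref{thm:upper} needs only $O(s)$ measurements. Independent votes cannot reach this bound.

\begin{theorem}
\label{thm:vote}
Assume that $\Delta\geq2$ and $e^{-s/3}\leq\delta\leq1/20$. Let $r$ be odd. If the majority of $r$ independent copies of a $(k,1)$-scheme has error $\delta$, then $kr=\Omega(\min\{n,sL\})$.
\end{theorem}
\begin{proof}
Suppose first that $r\leq L/3$. The majority is wrong when all copies are, so one copy has error $\delta^{1/r}\in[e^{-s/3},1/20]$. For one score and this error, the solution of~\eqref{eq:tau} is at least $L/r$. Theorem~\ref{thm:lower} gives $k\geq c_0\min\{n,sL/r\}$, as required. If $r>L/3$ and $k\geq s/50$, then $kr\geq sL/150$.

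It remains to consider $k<s/50$. Draw $(i,z)$ as in the previous proof, with $t=s$ and $q=1$. Then $z\in\mathcal Z$ always. Fix an outcome of one copy and fix $i$. By Lemmas~\ref{lem:lev} and~\ref{lem:shift}(i), this copy errs with probability at least $\frac12-\frac52\sqrt{\ell_i}$ if $\ell_i\leq1/2$, and the same bound is trivial otherwise. The average of $\sqrt{\ell_i}$ is at most $\sqrt{k/s}$. So there is a fixed pair $(i,z)$ on which each copy errs with probability at least $\frac12-\beta$, where $\beta=\frac52\sqrt{k/s}$.

On this pair, the majority errs at least as often as the majority test between $r$ coins of bias $\frac12-\beta$ and $r$ coins of bias $\frac12+\beta$. By the standard bound~\eqref{eq:lecam} in the appendix,
\[
\delta\geq\tfrac14(1-4\beta^2)^r=\tfrac14(1-25k/s)^r\geq\tfrac14e^{-50kr/s}.
\]
As $\ln(1/(4\delta))\geq L/2$, we obtain $kr\geq sL/100$.
\end{proof}

\section{Consequences and Limitations}

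We restate the bounds for the task considered in~\cite{WC}.

\begin{corollary}
Assume that $n\geq20$, $s\geq3\ln n$, and $\Delta\geq2$. Consider schemes that, for each $z\in\mathcal Z$, find all of $\supp(z)$ from noiseless measurements with probability at least $1-1/n$.
\begin{enumerate}[{\em (i)}]
\item With one score, $O(s\Delta^2\log n)$ measurements suffice.
\item With at most $\ln n/(2\ln(\Delta^2\ln n))$ scores, $\Omega(\min\{n,s\Delta^2\log n\})$ measurements are necessary.
\item With $\lceil\ln n\rceil$ scores, $O(s)$ measurements suffice.
\item For majority votes as in Theorem~\ref{thm:vote}, the optimal total number of measurements is $\Theta(\min\{n,s\log n\})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Error $1/n$ per coordinate is necessary, and error $1/n^2$ is sufficient. So (i)--(iii) follow from Theorems~\ref{thm:upper} and~\ref{thm:lower} with~\eqref{eq:threshold}, and the lower bound in (iv) follows from Theorem~\ref{thm:vote}. For the upper bound in (iv), use the identity matrix, or use $O(\log n)$ copies of the one-score scheme with error $1/20$, for which $\tau\leq20$.
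\end{proof}

The lower bounds remain valid if noise independent of $z$ is added to $b$, because the noise can be absorbed into the random rules. The bucket test in Algorithm~\ref{alg}, on the other hand, needs exact measurements, and we do not claim that it is fast for large $r$.

Some lower limit on $\Delta$ is needed, since for $\Delta=1$ the single measurement $\sum_j3^jz_j$ determines $z$. Our lower bounds do not cover adaptively chosen scores, or nonlinear side information such as the estimated threshold in~\cite{WC}. We also do not determine the optimum for $\delta<e^{-s/3}$, or for finding the whole support with constant probability.

\onecolumn
\appendix

\subsection{Proof of Lemma~\ref{lem:alg}}

Consider (i). Condition on the buckets. The span of any $B\supseteq B_0$ contains $\xi$. Suppose that $|B|<d$ and that some $j\in B_0$ is not in $B$. Given all vectors other than $g_j$, the vector $\xi$ has a density on $\real^d$, while the span of $B$ is a fixed proper subspace. So $\xi$ almost surely avoids it. There are finitely many sets $B$, and (i) follows.

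Part (ii) is the union bound $\binom slK^{-l}\leq(es/(lK))^l$.

Consider (iii). Write $\ip{G_i}{Gz}/\norm{G_i}^2=z_i+\zeta$. An error requires $|\zeta|\geq1/2$. Given $G_i$, the variable $\zeta$ is a centered Gaussian with variance at most $s\Delta^2/X$, where $X=k\norm{G_i}^2$ is chi-squared with $k$ degrees of freedom. Hence,
\[
\Pr[|\zeta|\geq1/2]\leq\ex\bigl[e^{-X/(8s\Delta^2)}\bigr]=\Bigl(1+\frac1{4s\Delta^2}\Bigr)^{-k/2}\leq e^{-k/(9s\Delta^2)}.
\]
This event depends only on $G$. \qed

\subsection{Proof of Lemma~\ref{lem:lev}}

Let $P$ be the orthogonal projection of $\real^t$ onto the row space of $[a_1\cdots a_t]$, and let $\ell_i=P_{ii}$. The sum of the $\ell_i$ is the rank, which is at most $m$. The $i$-th column of $I-P$ is in the kernel of $[a_1\cdots a_t]$, so $(1-\ell_i)a_i=\sum_{j\neq i}P_{ji}a_j$. Take $\eta_j=P_{ji}/(1-\ell_i)$ and use $\sum_{j\neq i}P_{ji}^2=\ell_i-\ell_i^2$. \qed

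\subsection{Proof of Lemma~\ref{lem:shift}}

The \emph{affinity} of two densities $p_0,p_1$ is $\alpha=\int\sqrt{p_0p_1}$. It is multiplicative over independent coordinates. By the Cauchy--Schwarz inequality, the total variation distance is at most $\sqrt{1-\alpha^2}$. So every test has error at least
\begin{equation}
\tfrac12\bigl(1-\sqrt{1-\alpha^2}\bigr)\ \geq\ \alpha^2/4. \label{eq:lecam}
\end{equation}
The function $\sqrt f$, extended by zero, is absolutely continuous on $\real$, and its derivative has $L_2$ norm $2\pi/\Delta$. Therefore, the affinity in coordinate $j$ is
\[
\alpha_j=1-\frac12\int\Bigl(\sqrt{f(x)}-\sqrt{f(x-\eta_j)}\Bigr)^2dx\ \geq\ 1-\frac{2\pi^2\eta_j^2}{\Delta^2}.
\]
For (i), use $1-\alpha^2\leq2(1-\alpha)\leq2\sum_j(1-\alpha_j)\leq4\pi^2\norm{\eta}^2/\Delta^2$ in the left side of~\eqref{eq:lecam}. For (ii), we have $\alpha_j\geq1-\pi^2h_j^2/32\geq e^{-h_j^2/2}$ because $|h_j|\leq1$. So $\alpha^2\geq e^{-\norm{h}^2}$. \qed

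\subsection{Proof of Lemma~\ref{lem:one}}

We use the dilation inequality of Lov\'asz and Simonovits~\cite{LS} (see also~\cite{Gue}). If $Y$ has a log-concave density, not necessarily centered, then
\begin{equation}
\Pr[|Y|>\lambda x]\leq\Pr[|Y|>x]^{(\lambda+1)/2}\qquad\text{for all }x>0,\ \lambda\geq1. \label{eq:dil}
\end{equation}
The definitions give $H(y)\geq|y|-\frac12$ and $0\leq\psi(y)\leq\min\{\theta y^2/2,\,|y|/4\}$. Replacing $h$ by $\lambda h$ in the two maxima also gives
\begin{equation}
H(\lambda y)\geq\lambda^2H(y),\qquad\psi(\lambda y)\geq\lambda^2\psi(y)\qquad\text{for }\lambda\in[0,1]. \label{eq:scale}
\end{equation}
Let $p(x)=\Pr[|Y|\leq x]$, choose $M>0$ with $p(M)=1/2$, and let $\rho=\ex[e^{-H(Y)}]$.

For $0<x\leq a\leq M$, inequality~\eqref{eq:dil} gives $1-p(a)\leq\exp(-a\,p(x)/(2x))$. As $p(a)\leq1/2$, we have $-\ln(1-p(a))\leq\frac32p(a)$, and so $p(x)\leq3x\,p(a)/a$. It follows that for every $a\in(0,M]$,
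\begin{equation}
\ex\bigl[e^{-H(Y)}\mathbf 1\{|Y|\leq a\}\bigr]\leq\sqrt e\int_0^\infty e^{-x}\,p(\min\{x,a\})\,dx\leq\frac{3\sqrt e\,p(a)}a\leq\frac{5p(a)}a. \label{eq:small}
\end{equation}
Let $R=6/\sqrt q$. We distinguish two cases.

\emph{Case 1: $M>R$.} For $|y|\leq R$, we have $\psi(y)\leq\theta R^2/2=0.018$, so $e^{-\psi(y)}\geq5/6$. By~\eqref{eq:small},
\[
\ex\bigl[e^{-H(Y)}\mathbf 1\{|Y|\leq R\}\bigr]\leq\tfrac56\sqrt q\,p(R)\leq\sqrt q\;\ex\bigl[e^{-\psi(Y)}\mathbf 1\{|Y|\leq R\}\bigr].
\]
For $|y|>R$, we have $H(y)-\psi(y)\geq\frac34|y|-\frac12\geq R/2$. Since $e^{-R/2}\leq2/R\leq\sqrt q$, we get $e^{-H(y)}\leq\sqrt q\,e^{-\psi(y)}$ for these $y$. Adding the two parts gives $\rho\leq\sqrt q\,\ex[e^{-\psi(Y)}]$. So the term $q\rho^{-2}$ alone is at least $(\ex[e^{-\psi(Y)}])^{-2}$.

\emph{Case 2: $M\leq R$.} We claim that $\rho^{-2}\geq1+M^2/21$. If $M\geq4$, then~\eqref{eq:small} gives $\rho\leq\frac5{2M}+\frac12e^{1/2-M}\leq3/M$, and $M^2/9\geq1+M^2/21$. If $M<4$, then $\rho\leq\frac12+\frac12e^{-H(M)}$, and $H(M)\geq\frac72\cdot\frac{M^2}{16}$ by~\eqref{eq:scale}. The concavity of $1-e^{-x}$ gives
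\[
\rho^{-2}-1\ \geq\ 2(1-\rho)\ \geq\ 1-e^{-H(M)}\ \geq\ (1-e^{-7/2})\frac{M^2}{16}\ \geq\ \frac{M^2}{21}.
\]
This proves the claim.

By~\eqref{eq:dil}, $\Pr[|Y|>x]\leq2^{-x/(2M)}$ for $x\geq M$. Hence $\ex[Y^2]\leq M^2+2(2M/\ln2)^2\leq18M^2$. Note that $18\theta M^2\leq18\theta R^2<1$. Using Jensen's inequality and $e^x\leq1+2x$ on $[0,1]$, we conclude that
\[
\bigl(\ex[e^{-\psi(Y)}]\bigr)^{-2}\leq e^{2\ex[\psi(Y)]}\leq e^{18\theta M^2}\leq1+36\theta M^2\leq1+\frac{qM^2}{21}\leq1-q+q\rho^{-2}.
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:det}}

Discard the zero vectors and write $J=[t]$. For $u\in\real^d$, define
\[
F_S(u)=\ip uv-\sum_{j\in S}H(\ip u{w_j}),\qquad
Z_S=\int e^{F_S(u)}du,\qquad
Z_*=\int\exp\Bigl(\ip uv-\sum_{j\in J}\psi(\ip u{w_j})\Bigr)du.
\]
The integrals are over $\real^d$, and we set $Z_S^{-2}=0$ if $Z_S=\infty$. We prove three inequalities:
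\begin{align}
\det(\Sigma_S)\,e^{-\Phi(S)}&\geq(2\pi)^dZ_S^{-2}, \label{eq:s1}\\
\ex[Z_S^{-2}]&\geq Z_*^{-2}, \label{eq:s2}\\
Z_*^2&\leq(8\pi/\theta)^d\,e^{2\norm{c}^2/\theta}. \label{eq:s3}
\end{align}
Together they prove the lemma, because $\Lambda=4/\theta$.

Consider~\eqref{eq:s1}. The cube $[-1,1]^S$ is compact and convex, so the minimax theorem gives
\[
\frac{\Phi(S)}2=\min_{h\in[-1,1]^S}\ \sup_u\ \Bigl(\frac{\norm{h}^2}2+\Bigl\langle u,\ v-\sum_{j\in S}h_jw_j\Bigr\rangle\Bigr)=\sup_uF_S(u),
\]
where both sides may be infinite. Since $H'$ is $1$-Lipschitz, for all $u$ and $x$,
\[
F_S(u+x)\geq F_S(u)+\ip{\nabla F_S(u)}x-\tfrac12x^\top\Sigma_Sx.
\]
Exponentiate and integrate over $x$. Pairing $x$ with $-x$ shows that the linear term can be dropped, so $Z_S\geq e^{F_S(u)}\int e^{-x^\top\Sigma_Sx/2}dx$. If $\Sigma_S$ is singular, then $Z_S=\infty$. Otherwise, taking the supremum over $u$ gives $Z_S\geq e^{\Phi(S)/2}(2\pi)^{d/2}\det(\Sigma_S)^{-1/2}$. In both cases~\eqref{eq:s1} holds.

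Consider~\eqref{eq:s2}. Fix a ball $\mathcal B\subset\real^d$ centered at the origin, and let $\chi_j=\mathbf 1\{j\in S\}$. For $0\leq l\leq t$, define
\[
W_l=\int_{\mathcal B}\exp\Bigl(\ip uv-\sum_{j\leq l}\psi(\ip u{w_j})-\sum_{j>l}\chi_jH(\ip u{w_j})\Bigr)du.
\]
Fix $l\geq1$ and condition on $\chi_{l+1},\ldots,\chi_t$. Delete the term with $j=l$ from the integrand, and let $W\in(0,\infty)$ be the resulting integral. As $H$ and $\psi$ are convex, the resulting integrand divided by $W$ is a log-concave probability density supported on $\mathcal B$. Marginals of log-concave densities are log-concave~\cite{Pre}. So $Y=\ip u{w_l}$ has a log-concave density when $u$ is drawn from it. By Lemma~\ref{lem:one},
\[
\ex_{\chi_l}\bigl[W_{l-1}^{-2}\bigr]=W^{-2}\Bigl(1-q+q\bigl(\ex[e^{-H(Y)}]\bigr)^{-2}\Bigr)\geq W^{-2}\bigl(\ex[e^{-\psi(Y)}]\bigr)^{-2}=W_l^{-2}.
\]
Hence $\ex[W_0^{-2}]\geq W_t^{-2}$. As $\mathcal B$ grows to $\real^d$, the integral $W_0$ increases to $Z_S$ and $W_t$ increases to $Z_*$. The expectation is a finite sum, so~\eqref{eq:s2} follows.

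Consider~\eqref{eq:s3}. Since $|2c_j|\leq1/4$, we may take $h=2c_j$ in the definition of $\psi$. This gives $c_jy\leq\psi(y)/2+c_j^2/\theta$ for all $y$. As $\ip uv=\sum_jc_j\ip u{w_j}$,
\[
Z_*\leq e^{\norm{c}^2/\theta}\int\prod_je^{-\psi(\ip u{w_j})/2}\,du.
\]
We use Ball's geometric form of the Brascamp--Lieb inequality~\cite{Ball}. If unit vectors $\hat w_j\in\real^d$ and weights $\lambda_j>0$ satisfy $\sum_j\lambda_j\hat w_j\hat w_j^\top=I$, then for every integrable $g:\real\to[0,\infty)$,
\[
\int_{\real^d}\prod_jg(\ip u{\hat w_j})^{\lambda_j}\,du\leq\Bigl(\int_\real g\Bigr)^d.
\]
Take $\hat w_j=w_j/\norm{w_j}$, $\lambda_j=\norm{w_j}^2\leq1$, and $g=e^{-\psi/2}$. By~\eqref{eq:scale}, $e^{-\psi(\ip u{w_j})/2}\leq g(\ip u{\hat w_j})^{\lambda_j}$. Finally, $\psi(y)\geq\min\{\theta y^2/2,\,|y|/8\}$ and $\theta\leq1/1000$, so $\int g\leq\sqrt{4\pi/\theta}+32\leq\sqrt{8\pi/\theta}$. This proves~\eqref{eq:s3}. \qed

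\subsection{Proof of Lemma~\ref{lem:main}}

If $v=0$, then $\Phi(S)=0$ and there is nothing to prove. Otherwise, the span of the $w_j$ has dimension $d\in[r]$ and contains $v$. A linear isomorphism of this span onto $\real^d$ does not change $\Phi$ or $c$. So we may assume that $w_j\in\real^d$ and $\sum_jw_jw_j^\top=I$.

Let $\gamma=1/(4\Delta)\leq1/8$, $\Lambda=4000/q$, and $x=\Lambda\gamma^2$. Then $\norm{v}\leq\norm{c}\leq\gamma$, and all eigenvalues of $\Sigma_S$ lie in $[0,1]$. By Lemma~\ref{lem:det},
\begin{equation}
\ex\bigl[\det(\Sigma_S)\,e^{-\Phi(S)}\bigr]\geq D,\qquad\text{where }D=\Lambda^{-r}e^{-x/2}. \label{eq:D}
\end{equation}
We must show that $\ex[e^{-\Phi(S)}]\geq\eps(300\Lambda)$. Let $Q$ be the convex hull of the vectors $\pm w_j$.

\emph{Case 1: $x\geq\ln\Lambda$.} Since $\det(\Sigma_S)\leq1$,
\[
\ex[e^{-\Phi(S)}]\geq D\geq\Lambda^{-(r-1)}e^{-3x/2}\geq\Lambda^{-(r-1)}e^{-\Lambda/\Delta^2}\geq\eps(\Lambda)\geq\eps(300\Lambda).
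\]

\emph{Case 2: $v\in Q$.} Minimize $\norm{h}_1$ subject to $\sum_jh_jw_j=v$. The optimum of this linear program is at most $1$, and a basic optimal solution has at most $d$ nonzero entries. With probability at least $q^r$, the set $S$ contains their indices, and then $\Phi(S)\leq1$. So $\ex[e^{-\Phi(S)}]\geq q^r/e\geq\Lambda^{-r}\geq\eps(300\Lambda)$.

\emph{Case 3: $x<\ln\Lambda$ and $v\notin Q$.} Separating $v$ from $Q$ gives a unit vector $u$ such that $|\ip u{w_j}|\leq\ip uv\leq\gamma$ for all $j$. Let
\[
V=u^\top\Sigma_Su=\sum_{j\in S}\ip u{w_j}^2.
\]
The determinant of $\Sigma_S$ is at most its smallest eigenvalue, so $\det(\Sigma_S)\leq V\leq1$. The numbers $X_j=\ip u{w_j}^2/\gamma^2$ lie in $[0,1]$ and sum to $1/\gamma^2$. Therefore,
\[
\ex\bigl[e^{V/\gamma^2}\bigr]=\prod_j\bigl(1+q(e^{X_j}-1)\bigr)\leq e^{2q/\gamma^2}.
\]
By Markov's inequality, $V$ exceeds $V_0=2q+\gamma^2\ln(2/D)$ with probability at most $D/2$. So~\eqref{eq:D} gives $D\leq V_0\,\ex[e^{-\Phi(S)}]+D/2$.

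As $x<\ln\Lambda$, we have $D\geq\Lambda^{-r-1/2}$, $\gamma^2\leq(\ln\Lambda)/\Lambda$, and $\ln(2/D)\leq2r\ln\Lambda$. Using $\Lambda\geq4000$,
\[
V_0\leq\frac{8000+2r\ln^2\Lambda}{\Lambda}\leq\frac{127+3r}{\sqrt\Lambda}.
\]
We conclude that
\[
\ex[e^{-\Phi(S)}]\geq\frac D{2V_0}\geq\frac{\Lambda^{-r}}{254+6r}\geq(300\Lambda)^{-r}\geq\eps(300\Lambda).
\]
This completes the proof. \qed

\end{document}
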